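\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{bm}
\usepackage{physics}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Separating Quantum Learning Models with Two Marked Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parametrized quantum circuits give rise to explicit, implicit (kernel) and data
re-uploading learning models. Jerbi \emph{et al.} exhibited a regression task on
which the three have very different costs in qubits and training data. In this
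work, we give a short and self-contained proof of their separation theorem. We
choose an input distribution in which two frequently drawn inputs each spell out
half of the target parity. Training a single-qubit re-uploading circuit then
amounts to waiting for these two inputs, and both lower bounds follow from the
trace of one projector. No concentration inequality or outside theorem is needed.
For $d$-bit inputs and error $\varepsilon<1/2$, linear models need $(d-1)/2$
qubits and kernel methods need $2^{d-1}(1-2\varepsilon)$ samples, while the
re-uploading model learns from a number of samples that is independent of $d$.
Using a known programmable phase gate, we also shorten the proof of the companion
result that re-uploading models have exact explicit realizations.
\end{abstract}

\maketitle

\section{Introduction}

Near-term quantum devices offer few qubits and a limited number of circuit runs.
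When a parametrized circuit is used for supervised learning, it therefore matters
how it spends these resources. Three designs are common. An \emph{explicit} model
encodes its input once and trains the measurement. An \emph{implicit} model
combines the overlaps of the encoded input with the encoded training points
\cite{havlicek19,schuld19}. A \emph{data re-uploading} model feeds the input to
the circuit repeatedly, between trainable gates \cite{perez20}.

Jerbi \emph{et al.}~\cite{jerbi23} compared these designs. They showed that
re-uploading models can be rewritten as explicit models on more qubits. Their main
theorem (Theorem 2 of Ref.~\cite{jerbi23}) then states that there is a task on
$d$-bit inputs for which linear models need $\Omega(d)$ qubits and implicit models
need $\Omega(2^d)$ samples, although a re-uploading model solves it with one qubit
and $\cO(\log d)$ samples. Their proof, the only one we know of, combines a
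dimension theorem of Hsu \emph{et al.}~\cite{hsu21,hsu25} with an input
distribution of Daniely and Malach \cite{daniely20}, from which the target is
recovered by $d$ statistical tests.

In this work, we use the fact that the theorem leaves the input distribution free.
We write the two halves of the target's description into two inputs, called
\emph{markers}, and give each of them constant probability. This one choice serves
both sides of the separation. The learner has nothing to estimate, because it can
copy its parameters from the markers. A kernel method gains little, because there
are so few possible markers that we can grant it all of them for free. The
complete proof is in Appendix~\ref{app:separation} and uses only orthogonal
projection and a union bound over two events.

\section{A common setting for the three models}

We first recall the definitions of Ref.~\cite{jerbi23}, and then the mapping that
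relates re-uploading models to linear ones. The proof of the separation theorem
does not use this mapping.

\subsection{Explicit and implicit linear models}

A feature encoding assigns an $n$-qubit state $\rho(\bm{x})$ to each input
$\bm{x}$. It is fixed before the target function is chosen. A \emph{linear quantum
model} is a family of functions
\begin{equation}\label{eq:linear}
 f(\bm{x})=\Tr[\rho(\bm{x})O]
\end{equation}
with $O$ Hermitian. An explicit model uses the observables
$O_{\bm\theta}=V(\bm\theta)^\dagger O V(\bm\theta)$, for a fixed $O$ and a
trainable circuit $V(\bm\theta)$. An implicit model with training inputs
$\bm{x}^{(1)},\dots,\bm{x}^{(M)}$ uses real linear combinations of the states
$\rho(\bm{x}^{(m)})$. Its functions are therefore
\begin{equation}\label{eq:implicit}
 f(\bm{x})=\sum_{m=1}^M\alpha_m\,k(\bm{x},\bm{x}^{(m)}),
\end{equation}
where $k(\bm{x},\bm{y})=\Tr[\rho(\bm{x})\rho(\bm{y})]$ is the kernel.

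\subsection{Re-uploading models and their linear realizations}

A data re-uploading model with $D$ encoding gates returns the expectation value
$f_{\bm\theta}(\bm{x})$ of an observable $O$ in the state
\begin{equation}\label{eq:reuploading}
 V_D(\bm\theta)U_D(\bm{x})\cdots
 V_1(\bm\theta)U_1(\bm{x})V_0(\bm\theta)\ket{\bm0}.
\end{equation}
As in Ref.~\cite{jerbi23}, each $U_j(\bm{x})$ is a rotation about a Pauli string
by an arbitrary angle $h_j(\bm{x})$. After absorbing fixed Clifford gates in the
$V_j$, we may take $U_j(\bm{x})=R_z(h_j(\bm{x}))$ on one qubit.

To make such a model explicit, one stores each angle in an ancillary register and
retrieves it with a data-independent gate. Ref.~\cite{jerbi23} does this by nested
gate teleportation, a scheme also studied by Vidal, Masanes and Cirac
\cite{vidal02}. The controlled shift of Hillery, Ziman and Bu\v{z}ek
\cite{hillery04} achieves the same in one step, and reduces the proof of the
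following result to a single identity (Appendix~\ref{app:mapping}).

\begin{thm}[Theorem 1 of Ref.~\cite{jerbi23}]\label{thm:mapping}
Let $f_{\bm\theta}$ be a data re-uploading model with $D$ encoding gates and
observable $O$, and let $0<\delta'<1$. With $\cO(D\log(D/\delta'))$ additional
qubits and gates, one can construct an explicit model such that
\[
 \Tr[\rho'(\bm{x})O'_{\bm\theta}]=f_{\bm\theta}(\bm{x})
 \quad\text{for all }\bm{x},\bm\theta,
\]
and $\norm{O'_{\bm\theta}}_\infty^2\le(1-\delta')^{-1}\norm{O}_\infty^2$.
\end{thm}

\section{Separating the models with two marked inputs}

We now turn to the main theorem. We review the ingredients of the earlier proof,
explain what the markers replace, and state the result.

\subsection{Classical background and the earlier proof}

The targets are the parities $g_A(\bm{x})=\prod_{i\in A}x_i$ on $\cX=\{-1,1\}^d$,
for $A\subseteq[d]$. A space of small dimension cannot approximate many of them.
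The projection argument behind this fact goes back at least to Barron
\cite{barron93}; see Refs.~\cite{kamath20,hsu21,hsu25} for later forms.

To make parities learnable from few samples, one lets the input distribution
$\cD_A$ reveal $A$. Following Ref.~\cite{daniely20}, Jerbi \emph{et al.} take
$|A|$ odd and mix the uniform distribution with one in which the coordinates in
$A$ agree. They compute the means of $d$ single-coordinate losses under both
components, and control the empirical losses with Hoeffding's inequality. They
prove the lower bounds for uniform inputs, with the explicit sample bound
$2^{d/2}(1-2\varepsilon)$ after transfer to the mixture.

This transfer needs care for implicit models. The dimension argument applies to a
function space that is independent of the target \cite{hsu25}. When the training
inputs are drawn from $\cD_A$, the space (\ref{eq:implicit}) depends on $A$, and
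the proof in Ref.~\cite{jerbi23} does not address this dependence.

\subsection{Learning separations from two markers}

The most direct way to reveal $A$ is to put constant probability on its sign
vector, as in the leaky parities of Malach, Kamath, Abbe and Srebro
\cite{malach21}. That point can lie anywhere in the cube, however, so the
dimension argument gives no control over its kernel function. We cut it in two
instead. Picture $\cX$ as a table, with rows indexed by the first half of the
coordinates and columns by the second half. We mark the row and the column of the
sign vector on the \emph{border} of the table, that is, in its first column and
first row. The two markers determine $A$. Yet the border has only $\cO(2^{d/2})$
cells, and it is the same for all $A$.

As in Ref.~\cite{jerbi23}, we assess a model with function family $\cW$ by its
average mean-squared error
\begin{equation}\label{eq:error}
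 \varepsilon=\E_A\Big[\inf_{f\in\cW}\norm{f-g_A}^2_{L^2(\cD_A)}\Big],
\end{equation}
where $A$ is uniformly random. For an implicit model, $\cW$ is the space
(\ref{eq:implicit}) built on $M$ independent draws from $\cD_A$, and the
expectation includes these draws.\footnote{Our bound also holds if the $M$ inputs
are chosen in any way that is independent of $A$. Lemma~\ref{lem:trace} then
applies directly with $r=M$.} Because of the infimum, a lower bound on
$\varepsilon$ holds for every training procedure.

\begin{thm}\label{thm:main}
For every $d\ge6$, there are input distributions $\cD_A$ on $\{-1,1\}^d$, indexed
by $A\subseteq[d]$, for which the parities $g_A$ have the following properties.\\
(i) A linear quantum model with average error $\varepsilon<1/2$ acts on
\[ n\ge (d-1)/2 \]
qubits.\\
(ii) If this model is implicit, it also uses
\[ M\ge 2^{d-1}(1-2\varepsilon) \]
samples.\\
(iii) For every $A$ and $0<\delta<1$, a fixed single-qubit data re-uploading model
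with $d$ encoding gates can be trained to zero error, with probability at least
$1-\delta$, from
\[ M=\lceil 8\ln(2/\delta)\rceil \]
samples and in time $\cO(dM)$.
\end{thm}

These bounds imply the bounds $\Omega(d+\log(1-2\varepsilon))$,
$\Omega(2^d(1-2\varepsilon))$ and $\cO(\log(d/\delta))$ of Theorem 2 in
Ref.~\cite{jerbi23}.\footnote{The dimensions $d\le5$ affect only the implied
constants: there, the single target $x_1$ with uniform inputs already forces
$n,M\ge1$.} That reference also restates its theorem for $|A|=\lfloor d/2\rfloor$
with explicit constants, and we recover this version in
Appendix~\ref{app:fixed-size}. Its consequence for mappings follows as well.

\begin{corollary}\label{cor:mapping}
A mapping from data re-uploading models with $D\ge6$ encoding gates to equivalent
explicit models must add at least $(D-3)/2$ qubits in the worst case.
\end{corollary}

\section{Conclusion}

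We have proved the separation theorem of Jerbi \emph{et al.} on a task where both
learning and its obstruction can be checked by hand. The parities, the
single-qubit circuit and the projection argument come from earlier work. Our
contribution is to place two markers in a small set shared by all targets. This
removes the loss estimates, the concentration inequality and the restriction on
$|A|$. It also gives the full order $2^d$ in (ii) for training data drawn from the
task itself, and removes the dependence on $d$ from the sample size in (iii).

\section{Discussion}

The order $2^d$ in (ii) is optimal for our task. Encoding inputs as basis states
gives a kernel that can memorize the training set and predict $0$ elsewhere. Every
point in the support of $\cD_A$ has probability at least $\frac34 2^{-d}$, so with
$M=2^d$ this model has expected error at most $e^{-3/4}<1/2$.

Like the original task, ours is artificial, and our learner does not even read the
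labels. Some information about $A$ has to come from the inputs: otherwise, $M$
binary labels identify one of $N$ equally likely targets with probability at most
$2^M/N$, which rules out $M=\cO(\log d)$ for exponentially many targets. We make
no claim about (ii) for samples drawn from the particular distributions of
Ref.~\cite{daniely20}, or about training by gradient descent.

\appendix

\section{Exact mappings from a controlled shift\label{app:mapping}}

This appendix proves Theorem~\ref{thm:mapping} and is independent of the others.
The identity (\ref{eq:shift}) is that of Ref.~\cite{hillery04}.

\begin{proof}[Proof of Theorem~\ref{thm:mapping}]
Up to a global phase, $R_z(t)$ equals $G(t)=\mathrm{diag}(1,e^{\mathrm{i}t})$. Put
$s=\lceil\log_2(2D/\delta')\rceil$ and $K=2^s$. We store an angle $t$ in the
$s$-qubit product state
\[
 \ket{\Phi_t}=\frac1{\sqrt K}\sum_{\ell=0}^{K-1}e^{-\mathrm{i}\ell t}\ket{\ell}
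 =\bigotimes_{i=0}^{s-1}G(-2^it)\ket{+}.
\]
Define $C\ket{b}\ket{\ell}=\ket{b}\ket{\ell+b \bmod K}$ for $b\in\{0,1\}$, and let
$\Pi$ project the register onto $\ell\ne0$. For $\ell\neq0$, the amplitude of
$\ket{b}\ket{\ell}$ in $C\ket{b}\ket{\Phi_t}$ is
$e^{-\mathrm{i}(\ell-b)t}/\sqrt K$. Hence, for every state $\ket\psi$ of the
working qubits,
\begin{equation}\label{eq:shift}
 \Pi\,C\ket{\psi}\ket{\Phi_t}=G(t)\ket{\psi}\otimes\Pi\ket{\Phi_t},
\end{equation}
where $G(t)$ acts on the control qubit.

Take the feature state $\ket{\bm0}\otimes\bigotimes_{j=1}^D\ket*{\Phi_{h_j(\bm{x})}}$.
In the circuit (\ref{eq:reuploading}), replace each $U_j$ by a shift $C$ of the
$j$th register, controlled by the qubit on which $U_j$ acts. The resulting circuit
does not depend on $\bm{x}$. Measure
\[
 O'=(1-1/K)^{-D}\,O\otimes\Pi^{\otimes D}.
\]
The $j$th projector commutes with all gates after the $j$th shift, so
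Eq.~(\ref{eq:shift}) applies to each register in turn. Up to a phase, the
projected final state is the state (\ref{eq:reuploading}) tensored with $D$
vectors of squared norm $1-1/K$. The expectation value of $O'$ is thus
$f_{\bm\theta}(\bm{x})$. The norm bound follows from
$(1-1/K)^{2D}\ge1-2D/K\ge1-\delta'$.

Finally, $C$ is ordinary binary addition and costs $\cO(s)$ gates. Write
$\ell_0,\dots,\ell_{s-1}$ for the bits of $\ell$ and $c_0=b$. Compute the carries
$c_i=c_{i-1}\ell_{i-1}$ with Toffoli gates on $s-1$ clean ancillas. Then, for
$i=s-1,\dots,0$, add $c_i$ to $\ell_i$ modulo $2$ and, if $i\ge1$, erase $c_i$ by
repeating its Toffoli gate. The total overhead is $\cO(Ds)$ qubits and gates.
\end{proof}

\section{Proof of the learning separations\label{app:separation}}

\subsection{Parities with two markers}

Let $d\ge6$. Write each input as $\bm{x}=(\bm{x}',\bm{x}'')$, with blocks of
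lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and write $\bm1$ for a block
of ones. Define the border and its complement by
\[
 \cB=\{\bm{x}:\bm{x}'=\bm1\text{ or }\bm{x}''=\bm1\},\qquad
 \cS=\cX\setminus\cB.
\]
Each block has at least three coordinates, so $|\cB|\le\frac14 2^d$ and
$|\cS|\ge\frac34 2^d$.

For $A\subseteq[d]$, let $\bm{a}=(\bm{a}',\bm{a}'')\in\cX$ have its entries $-1$
exactly on $A$. The markers of $A$ are the border points $(\bm{a}',\bm1)$ and
$(\bm1,\bm{a}'')$. A draw from $\cD_A$ is
\begin{equation}\label{eq:task}
 \begin{cases}
  \text{uniform on }\cS & \text{with probability }3/4,\\
  (\bm{a}',\bm1) & \text{with probability }1/8,\\
  (\bm1,\bm{a}'') & \text{with probability }1/8.
 \end{cases}
\end{equation}

\subsection{One lower bound for all linear models}

\begin{lemma}\label{lem:trace}
Let $\cW$ be a vector space of real functions on $\cX$ that has dimension at most
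$r$ and does not depend on $A$. Its average error (\ref{eq:error}) is at least
$\frac34-r\,2^{-d}$.
\end{lemma}

\begin{proof}
Restrict all functions to $\cS$ and view them as vectors in the Euclidean space
$\mathbb{R}^{\cS}$. Since
\[
 \E_A[g_A(\bm{x})g_A(\bm{y})]=\prod_{i=1}^d\frac{1+x_iy_i}{2}
 =\delta_{\bm{x},\bm{y}},
\]
we have $\E_A[g_Ag_A^{\mathsf T}]=I$. Let $Q$ be the orthogonal projector onto
$\cW^\perp\subseteq\mathbb{R}^{\cS}$. The mean squared distance from $g_A$ to
$\cW$ is
\[
 \E_A\norm{Qg_A}^2=\Tr Q\ge|\cS|-r.
\]
Each point of $\cS$ has probability $3/(4|\cS|)\le2^{-d}$ under every $\cD_A$.
Multiplying by this probability, and dropping the nonnegative error on the
markers, proves the claim.
\end{proof}

\subsection{Main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The Hermitian operators on $n$ qubits form a real space of dimension $4^n$, so
the functions (\ref{eq:linear}) lie in a fixed space of dimension at most $4^n$.
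Lemma~\ref{lem:trace} gives $\frac12>\varepsilon\ge\frac34-4^n2^{-d}$. Hence
$2n>d-2$, that is, $2n\ge d-1$.

(ii) Generate the training inputs in two steps. First draw
$\bm{u}^{(1)},\dots,\bm{u}^{(M)}$ uniformly from $\cS$, independently of each
other and of $A$. Then, independently for each $m$, keep $\bm{u}^{(m)}$ or replace
it by a marker, with the probabilities in Eq.~(\ref{eq:task}). Whatever $A$ and
the replacements are, the functions (\ref{eq:implicit}) lie in
\[
 \cW_{\bm{u}}=\mathrm{span}\big\{k(\cdot,\bm{y}):
 \bm{y}\in\cB\cup\{\bm{u}^{(1)},\dots,\bm{u}^{(M)}\}\big\}.
\]
Condition on the $\bm{u}^{(m)}$. Then $A$ is still uniform, and $\cW_{\bm{u}}$ is
a fixed space of dimension at most $M+\frac142^d$. Applying Lemma~\ref{lem:trace}
and averaging over the $\bm{u}^{(m)}$ gives $\varepsilon\ge\frac12-M2^{-d}$, which
is (ii).

(iii) We use the circuit of Ref.~\cite{jerbi23}, up to a change of basis. Start in
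$\ket0$, apply
\[
 R_y(\theta_i)\,Z^{(1-x_i)/2}\,R_y(-\theta_i)\qquad(i=1,\dots,d),
\]
and measure $Z$. The middle factor is the encoding gate $R_z(\pi(1-x_i)/2)$, up to
a phase. For $\theta_i=0$, the $i$th step changes a basis state by at most a sign.
For $\theta_i=\pi/2$, it equals $X^{(1-x_i)/2}$ and flips the qubit exactly when
$x_i=-1$. The model therefore computes $g_A$ when $\theta_i=\pi/2$ for $i\in A$
and $\theta_i=0$ elsewhere.

To train it, set $\theta_i=\pi/2$ if some training input in $\cB$ has $x_i=-1$,
and $\theta_i=0$ otherwise. This takes time $\cO(dM)$. The only training inputs in
$\cB$ are markers, so the rule is correct once both markers have been drawn. It
fails with probability at most
\[
 2\,(7/8)^M\le2e^{-M/8}\le\delta. \qedhere
\]
\end{proof}

\subsection{The cost of linear realizations}

\begin{proof}[Proof of Corollary~\ref{cor:mapping}]
Apply the mapping to the single-qubit circuit above, with $d=D$. The resulting
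explicit model contains every parity, so it has $\varepsilon=0$. By (i), it acts
on at least $(D-1)/2$ qubits.
\end{proof}

\section{The case of subsets of fixed size\label{app:fixed-size}}

The proof of Theorem~\ref{thm:main} is complete. For comparison, we check that it
also yields the function family and the constants of the restatement in Theorem
G.6 of Ref.~\cite{jerbi23}.\footnote{The value $d=1$ has to be excluded from that
restatement. Its only target is then constant, and the constant kernel learns it
from one sample.}

\begin{proposition}
Let $d\ge2$, and let $A$ be uniform among the subsets of $[d]$ of size
$\lfloor d/2\rfloor$. For suitable input distributions, the conclusions of
Theorem~\ref{thm:main} hold with $n\ge\frac d4+\frac12\log_2(1-2\varepsilon)$ in
(i), $M\ge2^{d/2}(1-2\varepsilon)$ in (ii), and at most $32\ln(2d/\delta)$ samples
in (iii).
\end{proposition}

\begin{proof}
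Let $N=\binom{d}{\lfloor d/2\rfloor}$. In the proof of Lemma~\ref{lem:trace}, the
sum of $\norm{(I-Q)g_A}^2$ over all subsets $A$ is $2^d\Tr(I-Q)\le2^dr$. Averaging
over our $N$ subsets alone thus gives
\begin{equation}\label{eq:subfamily}
 \E_A\norm{Qg_A}^2\ge|\cS|-2^dr/N.
\end{equation}

For $d\ge10$, use the distributions (\ref{eq:task}), so that (iii) is already
proved. Eq.~(\ref{eq:subfamily}) gives $\varepsilon\ge\frac34-r/N$. Moreover,
\[
 2^{d/2}\le|\cB|=2^{\lfloor d/2\rfloor}+2^{\lceil d/2\rceil}-1\le N/4.
\]
Indeed, $(|\cB|,N)$ is $(63,252)$ for $d=10$ and $(95,462)$ for $d=11$, and raising
$d$ by two multiplies $|\cB|$ by at most $3$ and $N$ by at least
$4(d+1)/(d+2)\ge3$. Taking $r=4^n$ and $r=M+N/4$ as before, we find that $4^n$ and
$M$ are each at least $N(\frac12-\varepsilon)\ge2^{d/2}(1-2\varepsilon)$.

For $2\le d\le9$, no markers are needed. Take uniform inputs, which are
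independent of $A$. Eq.~(\ref{eq:subfamily}) with $\cS=\cX$ gives
$\varepsilon\ge1-r/N$ for $r=4^n$ and for $r=M$. Since $N\ge2^{d/2}$, both lower
bounds follow. For (iii), set the circuit to any parity consistent with the
labels. Distinct parities agree on half of the cube, so this fails with
probability at most $2^{9-M}$. It suffices to take
$M=\lceil9+\log_2(1/\delta)\rceil\le32\ln(2d/\delta)$.
\end{proof}

\end{document}
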